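# Sharp Convergence of Score-based Generative Models under Semiconvexity: Dimension and Energy Barrier Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein guarantees for Score-based Generative Models (SGMs) now cover semiconvex potentials with discontinuous gradients, but their constants grow exponentially with the non-convexity. We determine the true cost of non-convexity for the standard DDPM sampler. Suppose that the potential on $\mathbb R^d$ is within $b\le d$ of a strongly convex function. Up to logarithmic factors, and until the number of steps $N$ is exponential in $b$, the worst-case errors are
$$\mathrm{TV}\asymp \min\Big\{1,\frac{\sqrt d+b}{N}\Big\},\qquad W_2^2\asymp \frac d{N^2}+b\,\min\Big\{1,\frac{\sqrt d+b}{N}\Big\}.$$
Dimension and barrier therefore add, and in total variation a barrier of height $\sqrt d$ costs nothing. In Wasserstein distance the order of convergence is one half, and any bound of order one must have a constant exponential in $b$. The upper bounds require no regularity of the potential or of the learned score. They follow from a Kullback–Leibler estimate for general data distributions in terms of their distance from log-concavity. The lower bounds hold with exact scores and smooth potentials.

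## 1 Introduction

SGMs turn noise into data by discretizing the time reversal of a diffusion (Ho et al., 2020; Song et al., 2021). One reason for preferring them to Langevin dynamics is that they should not be trapped by energy barriers. A perturbation of size $b$ in the potential can slow Langevin dynamics down by a factor exponential in $b$, as reflected in the perturbation lemma of Holley and Stroock (1987).

The Wasserstein theory of SGMs does not show this advantage. Bruno and Sabanis (2025) proved convergence, with a factor $\sqrt d$, for non-smooth potentials that are $K$-semiconvex and $\mu$-strongly convex at distances larger than $R$. Under related hypotheses, several works reach the rate $\sqrt d/N$ (see Section 4). These proofs apply Grönwall's lemma to a one-sided Lipschitz bound on the score, which puts the non-convexity in an exponent. Bounds in Kullback–Leibler (KL) divergence avoid exponentials, but they multiply $\sqrt d$ by a Lipschitz constant of the score (Jiao et al., 2025). This leaves the following question open.

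> *How many steps does an SGM need, as a joint function of the dimension and of the non-convexity of the potential?*

We answer it for the DDPM sampler, up to logarithmic factors.

- Theorem 3 shows that $\widetilde O((\sqrt d+\mathsf D)/\varepsilon)$ steps give KL error $\varepsilon^2$, where $\mathsf D$ is the distance of the data distribution from log-concavity. In the setting of Bruno and Sabanis, $\mathsf D=\widetilde O((K+\mu)R^2)$.
- Theorem 4 gives a $W_2$ bound that is polynomial in all parameters.
- Theorem 5 shows that both bounds are sharp.

The upper bounds come from comparing the score with that of a log-concave reference measure. The Jacobians of the two scores may differ by a large amount, but the time integral of the cubed difference is $O(1+\mathsf D^2)$ in every dimension (Lemma 9). For the lower bounds we hide exponentially many wells in a Gaussian. The sampler gives too little mass to the wells, and the deficit is bounded below by a gap in Jensen's inequality.

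*Notation.* The letters $c,C$ denote positive universal constants that may change from line to line, and $\widetilde O$ hides logarithms. We write $\|\cdot\|$, $\|\cdot\|_3$ and $\|\cdot\|_{\rm op}$ for the Hilbert–Schmidt, Schatten-3 and operator norms. The law of $X$ is $\mathcal L(X)$. The standard Gaussian measure on $\mathbb R^d$ is $\mathcal N_d$, and $Z,Z_j$ are independent standard Gaussian vectors. A measure is $\mu$-strongly log-concave if its product with $e^{\mu|x|^2/2}$ is log-concave.

## 2 Technical Background for OU-based SGMs

Let $\pi$ be the data distribution on $\mathbb R^d$, with $M_2=\int|x|^2\,d\pi<\infty$. The forward process is the Ornstein–Uhlenbeck (OU) process
$$dX_t=-X_t\,dt+\sqrt2\,dB_t,\qquad X_0\sim\pi .$$
Its law $p_t$ is that of $\sqrt a\,X_0+\sqrt{1-a}\,Z$, where $a=e^{-2t}$.

We take equal steps in the logarithm of the signal-to-noise ratio. Fix $\ell\ge1$ and an integer $N$ with $h:=2\ell/N\le1/5$, and define
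$$\log\frac{a_j}{1-a_j}=-\ell+jh,\qquad e^{-2t_j}=a_j,\qquad \gamma_j=a_{j+1}-a_j,\qquad \alpha_j=\frac{a_j}{a_{j+1}} .$$
Thus $t_0$ is the time horizon and $t_N$ is the early stopping time. Given measurable approximations $s_j$ of $\nabla\log p_{t_j}$, the DDPM sampler of Ho et al. (2020) is
$$Y_{j+1}=\frac{Y_j+(1-\alpha_j)s_j(Y_j)}{\sqrt{\alpha_j}}+\sqrt{1-\alpha_j}\,Z_j,\qquad Y_0\sim\mathcal N_d .\tag{1}$$
To first order in the stepsize, this is the Euler–Maruyama scheme for the backward process. Its output is $Y_N$.

## 3 Convergence Analysis for SGMs

### 3.1 Assumptions

The KL bound is expressed through the following quantity.

**Definition 1.** The distance of $\pi$ from log-concavity is
$$\mathsf D(\pi)=\inf_\nu\Big(\int\Big(\log\frac{d\pi}{d\nu}\Big)^2d\pi\Big)^{1/2},$$
where $\nu$ ranges over the log-concave probability measures with $\pi\ll\nu$.

The Wasserstein bound uses a uniform version of it.

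**Assumption 1.** There are $\mu\in(0,1]$, $b\ge1$ and a $\mu$-strongly log-concave probability measure $\nu$ such that $e^{-b}\nu\le\pi\le e^b\nu$.

We call $b$ the barrier. Clearly $\mathsf D(\pi)\le b$.

The accuracy of the score is measured by
$$\varepsilon_{\rm SM}^2=\sum_{j<N}\frac{\gamma_j}{a_j}\,\mathbb E\big|(s_j-\nabla\log p_{t_j})(X_{t_j})\big|^2,\qquad \varepsilon_{\rm SN}^2=\sum_{j<N}\frac{\gamma_j}{a_j}\,\mathbb E\big|(s_j-\nabla\log p_{t_j})(Y_j)\big|^2 .$$
Since $\gamma_j/a_j\asymp t_j-t_{j+1}$, the first is the usual score-matching loss. The second is evaluated along the sampler, and is the discrete analogue of the error in Bruno and Sabanis (2025, Assumption 4).

### 3.2 Assumption 1 and Semiconvexity of the Potential

We recall the condition on the data used by Bruno and Sabanis.

**Assumption 2.** We have $\pi(dx)=e^{-U(x)}dx$ with $U:\mathbb R^d\to\mathbb R$ semiconvex. There are $K,R\ge0$ and $\mu\in(0,1]$ such that all subgradients $g\in\partial U(x)$ and $g'\in\partial U(x')$ satisfy
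$$\langle g-g',x-x'\rangle\ge\begin{cases}-K|x-x'|^2,&|x-x'|<R,\\ \mu|x-x'|^2,&|x-x'|\ge R.\end{cases}$$

**Proposition 2.** *Assumption 2 implies Assumption 1 with the same $\mu$ and with*
$$b=\max\{1,\ (K+\mu)R^2\lceil\log_2(d+1)\rceil\}.$$

The proof is in Appendix B.

### 3.3 Main Results – Optimal Dependence on Dimension and Barrier

The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

**Theorem 3.** *For every $\pi$ with finite second moment,*
$$\mathrm{KL}\big(p_{t_N}\,\|\,\mathcal L(Y_N)\big)\le e^{-\ell}(M_2+d)+\varepsilon_{\rm SM}^2+Ch^2\big(d\ell+\mathsf D(\pi)^2\big).$$

**Theorem 4.** *Let Assumption 1 hold, and let $e^{-\ell}(M_2+d/\mu)\le h^2$. Then*
$$W_2^2\big(\mathcal L(Y_N),\pi\big)\le\frac C\mu\Big(d\ell h^2+\varepsilon_{\rm SN}^2+b\min\big\{1,\ (\sqrt{d\ell}+b)h+\varepsilon_{\rm SN}\big\}\Big).$$

Neither theorem restricts $h$ in terms of $K$, $R$ or $b$. The condition on $\ell$ is met by a logarithmic choice.

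Let $\mathcal P(d,b)$ be the set of laws on $\mathbb R^d$ that satisfy Assumption 1 with barrier $b$ and $\mu=1/2$, and have $M_2\le12d$.

**Theorem 5.** *There are universal constants $c,C>0$ with the following property. Let $C\le b\le d$, $e^{-cb}\le h\le c$ and $14de^{-\ell}\le h^2$. Then the sampler (1) with exact scores satisfies*
$$\sup_{\pi\in\mathcal P(d,b)}\mathrm{TV}\big(\mathcal L(Y_N),p_{t_N}\big)\ge c\min\{1,(\sqrt d+b)h\},$$
$$\sup_{\pi\in\mathcal P(d,b)}W_2^2\big(\mathcal L(Y_N),\pi\big)\ge c\Big(dh^2+b\min\{1,(\sqrt d+b)h\}\Big).$$
*Both bounds remain true if the suprema are restricted to smooth potentials that also satisfy Assumption 2 with $K\le C$, $\mu=1/4$ and $R^2\le b$.*

These match Theorems 3 and 4 term by term, except that $d\ell$ is replaced by $d$.

**Remark 6 (number of steps).** In the range of Theorem 5, and up to logarithms, a small total variation error $\varepsilon$ takes $(\sqrt d+b)/\varepsilon$ steps. The worst-case $W_2$ error passes through three regimes:

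1. It decreases as $\sqrt d/N$ until $N\approx\sqrt{d/b}$.
2. It stays at $\sqrt b$ until $N\approx\sqrt d+b$.
3. It then decreases as $(b(\sqrt d+b)/N)^{1/2}$.

A $W_2$ error $\varepsilon\ll\sqrt b$ therefore takes $b(\sqrt d+b)/\varepsilon^2$ steps.

**Remark 7 (order one).** Take $d=b$ and $h=e^{-cb}$ in Theorem 5. Any bound $W_2\le A\sqrt d\,h$ for (1) that is valid on $\mathcal P(d,b)$ must then have $A\ge ce^{cb/2}$. Under Assumption 2, the constant must likewise be exponential in $R^2$.

### 3.4 Examples

**Non-smooth double wells.** The potential $|x|^4-|x|^2$ satisfies Assumption 2 with $K=R=2$ and $\mu=1$. So does its sum with any finite convex function, such as an elastic net penalty. Here $b=O(\log(d+1))$. More generally, Theorem 3 gives the log-concave complexity $\widetilde O(\sqrt d/\varepsilon)$ whenever $(K+\mu)R^2\le\sqrt d$.

**Conditioning.** Let $\pi=\nu(\cdot\mid E)$, with $\nu$ log-concave and $E$ any Borel set of positive mass. Then $\mathsf D(\pi)\le\log(1/\nu(E))$. Conditioning on an event of probability $e^{-\sqrt d}$, however irregular or disconnected, does not change the order of the bound.

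**Lipschitz perturbations.** Let $\nu$ be $\mu$-strongly log-concave, and let $f=d\pi/d\nu$ have an $A$-Lipschitz logarithm. Gaussian concentration gives $\int f\,d\pi=\int f^2d\nu\le e^{2A^2/\mu}$, and $\int f^{-1}d\pi\le1$ always holds. Markov's inequality applied to both yields $\mathsf D(\pi)\le C(1+A^2/\mu)$.

## 4 Related Work and Comparison

One line of work bounds the KL divergence or the total variation. Under moment assumptions alone, Benton et al. (2024) obtained $\widetilde O(d/\varepsilon^2)$ steps. Li and Yan (2025) and Jain and Zhang (2025) improved this to $\widetilde O(d/\varepsilon)$. The closest result to Theorem 3 is the bound $\widetilde O(\sqrt d\min\{\sqrt d,L\}/\varepsilon)$ of Jiao et al. (2025), where $L$ controls the normalized Jacobian of the score. Assumption 1 gives $L=O(b)$. At $b=\sqrt d$, their bound is therefore $\widetilde O(d/\varepsilon)$, whereas Theorem 3 gives $\widetilde O(\sqrt d/\varepsilon)$. The auxiliary chain with exact marginals in Lemma 8 is adapted from their paper.

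A second line works in $W_2$. Gentiloni-Silveri and Ocello (2025) and Bruno and Sabanis (2025) obtained order one half with a factor $\sqrt d$ beyond log-concavity. Arsenyan et al. (2025), Stéphanovitch (2026), Koike (2026) and Zhang et al. (2026) reach order one under variants of weak log-concavity, with constants exponential in the non-convexity. Koike also views DDPM as a discretized Föllmer process and passes from KL to $W_2$ through a transport inequality for the sampler. We use both ideas. Our transport inequality has an additive defect, which is how it avoids an exponential constant.

| Reference | Metric | Steps for a small error $\varepsilon$, up to logarithms |
|---|---|---|
| Li and Yan; Jain and Zhang | TV | $d/\varepsilon$ |
| Jiao et al., under Assumption 1 | TV | $\sqrt d\min\{\sqrt d,b\}/\varepsilon$ |
| Theorems 3 and 5 | TV | $(\sqrt d+b)/\varepsilon$, sharp |
| Order-one bounds cited above | $W_2$ | (exponential factor) $\times\sqrt d/\varepsilon$ |
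| Theorems 4 and 5 | $W_2$ | $b(\sqrt d+b)/\varepsilon^2$, sharp |

*Table 1. Comparison for exact scores. Discretizations and hypotheses vary between the references. Sharpness refers to the range of Theorem 5.*

The stochastic calculus used below comes from stochastic localization and the Föllmer process (Eldan, 2013; Lehec, 2013). Comparing the covariance processes of two measures is in the spirit of Eldan and Mikulincer (2020). Xun and Price (2026) used random codebooks to prove a query lower bound $\widetilde\Omega(\sqrt d)$ with inexact scores. Theorem 5 is of a different kind, since it concerns the fixed scheme (1) with exact scores. Other algorithms can do better in the accuracy (Chen et al., 2026).

# Appendix

## A The Score Function along the Föllmer Process

We use $a\in[0,1]$ as time, and set
$$\omega=a(1-a),\qquad \tau=\frac a{1-a},\qquad \lambda=\log\tau,\qquad\text{so that } d\lambda=\frac{da}\omega .$$
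Each of $a$, $1-a$ and $\omega$ changes by a factor at most $e^{3h}\le2$ over three consecutive steps. Moreover $\gamma_j\asymp h\,\omega(a_j)$ and $\gamma_j\le h$.

**The process.** Let $\xi_a=aX_0+\beta_a$, where $\beta$ is an independent Brownian bridge. Its density $\rho_a$ is that of $\sqrt a\,X_t$. Let $\varphi_a$ be the logarithm of the density of $\xi_a$ relative to $N(0,aI)$, and put
$$v_a=\nabla\varphi_a=\nabla\log\rho_a+x/a,\qquad J_a=\nabla^2\varphi_a .$$
Then $\xi$ is the Föllmer process of $\pi$ (see Lehec, 2013). For a Brownian motion $B$ in its filtration $(\mathcal F_a)$,
$$d\xi=v\,da+dB,\qquad \partial_a\varphi+\tfrac12\Delta\varphi+\tfrac12|v|^2=0 .\tag{2}$$
Differentiating the second equation and applying Itô's formula gives, along $\xi$,
$$dv=J\,dB,\qquad dJ=\nabla J\,dB-J^2da .\tag{3}$$

Given $\mathcal F_a$ and $\xi_a=x$, the law of $X_0$ is
$$\pi_{a,x}(dz)\propto \exp\Big(\frac{\langle x,z\rangle}{1-a}-\frac{\tau|z|^2}2\Big)\pi(dz).$$
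If $m$ and $\Sigma$ are its mean and covariance, then
$$v=\frac{m-x}{1-a},\qquad J=\frac{\Sigma}{(1-a)^2}-\frac I{1-a}.\tag{4}$$

The spatial derivatives of $\log\rho_a$ at $\xi_a$ are polynomials in conditional moments of the Gaussian vector $\beta_a$. They therefore have moments of all orders, locally uniformly in $a\in(0,1)$. This justifies the expectations and integrations by parts below.

**The sampler.** With $x_j=\sqrt{a_j}\,Y_j$, the recursion (1) becomes
$$x_{j+1}=x_j+\gamma_j\hat v_j(x_j)+\sqrt{\gamma_j}\,Z_j,\qquad x_0\sim N(0,a_0I),\tag{5}$$
where $\hat v_j(x)=s_j(x/\sqrt{a_j})/\sqrt{a_j}+x/a_j$. Exact scores give $\hat v_j=v_{a_j}$. The errors $\varepsilon_{\rm SM}^2$ and $\varepsilon_{\rm SN}^2$ equal $\sum_j\gamma_j\mathbb E|\hat v_j-v_{a_j}|^2$, evaluated at $\xi_{a_j}$ and at $x_j$ respectively.

**Two measures.** A superscript $\nu$ denotes the same objects for a second measure $\nu$. Put
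$$L_a=\rho_a/\rho_a^\nu,\qquad \delta=\nabla\log L=v-v^\nu,\qquad \Gamma=J-J^\nu .$$
By (2) and Itô's formula,
$$d\delta=\Gamma\,dB-J^\nu\delta\,da,\qquad d\log L=\langle\delta,dB\rangle+\tfrac12|\delta|^2da\qquad\text{along }\xi,\tag{6}$$
$$d\delta=\Gamma\,dB-J\delta\,da,\qquad d\log L=\langle\delta,dB\rangle-\tfrac12|\delta|^2da\qquad\text{along }\xi^\nu.\tag{7}$$

**Two standard tools.** A $\kappa$-strongly log-concave probability measure $\nu$ satisfies the Brascamp–Lieb and Talagrand inequalities (see Bobkov and Ledoux, 2000):
$$\mathrm{Cov}(\nu)\preceq I/\kappa,\qquad W_2^2(P,\nu)\le2\,\mathrm{KL}(P\|\nu)/\kappa\quad\text{for all }P.\tag{8}$$
A continuous adapted increasing process $\Theta$, started at $0$ and run until time $a_*$, satisfies the energy identity
$$\mathbb E\,\Theta_{a_*}^2=2\,\mathbb E\int\mathbb E[\Theta_{a_*}-\Theta_a\mid\mathcal F_a]\,d\Theta_a .\tag{9}$$

## B Further Details on Assumption 2

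*Proof of Proposition 2.* We use the argument of Hyers and Ulam (1952), with the dyadic grouping of Cholewa (1984). Let $\widetilde U=U-\mu|\cdot|^2/2$, and let $g:[0,l]\to\mathbb R$ be its restriction to a segment, parametrized by length.

For almost all $p<q$, the difference $g'(p)-g'(q)$ is at most $(K+\mu)R$ if $q-p<R$, and at most $0$ otherwise. Hence
$$g(s)-\Big(1-\frac sl\Big)g(0)-\frac slg(l)=\frac1l\int_0^s\!\!\int_s^l\big(g'(p)-g'(q)\big)dq\,dp\le\frac{(K+\mu)R\min\{R,l\}^2}{l}\le(K+\mu)R^2 .$$

A convex combination of $d+1$ points can be formed in $\lceil\log_2(d+1)\rceil$ rounds of pairwise combinations. Carathéodory's theorem then shows that the convex envelope $V$ of $\widetilde U$ satisfies $V\le\widetilde U\le V+b$. Take $\nu\propto e^{-V-\mu|x|^2/2}$. The function $\log(d\pi/d\nu)$ has oscillation at most $b$. Since both measures have mass one, its absolute value is at most $b$. ∎

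## C Proof of the Upper Bounds

We first reduce the discretization error to a cubic functional of $J$.

**Lemma 8.** *For every $\pi$ with $M_2<\infty$,*
$$\mathrm{KL}\big(\rho_{a_N}\|\mathcal L(x_N)\big)\le e^{-\ell}(M_2+d)+\varepsilon_{\rm SM}^2+Ch^2\int_{-\ell}^{\ell+2}\big(d+\mathbb E\|\omega J(\xi)\|_3^3\big)d\lambda .$$

*Proof.* **A chain with exact marginals.** By (2), $\rho$ solves the continuity equation with velocity $(v_a+x/a)/2$. This field is smooth and integrable against $\rho$. Its flow $(z_a)$ therefore exists almost everywhere and transports the marginals (Ambrosio et al., 2008, Proposition 8.1.8).

Put $a_j'=a_{j+1}^2/a_j$. Since $d\log a/d\lambda=1-a$,
$$\log(a_j'/a_{j+1})\le h(1-a_j)\le2h(1-a_{j+3})\le\log(a_{j+3}/a_{j+1}),$$
so $a_j'\le a_{j+3}$. Comparing conditional means and variances given $X_0$ shows that
$$\frac{a_j}{a_{j+1}}\,\xi_{a_j'}+\sqrt{\gamma_j}\,Z\sim\rho_{a_{j+1}} .$$

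Along the flow, $\frac d{da}(z_a/\sqrt a)=v_a(z_a)/(2\sqrt a)$. Starting from $z_{a_j}=x$, this gives
$$\frac{a_j}{a_{j+1}}z_{a_j'}=x+\gamma_j\bar v_j(x),\qquad \bar v_j(x):=\frac{\sqrt{a_j}}{\gamma_j}\int_{a_j}^{a_j'}\frac{v_a(z_a)}{2\sqrt a}\,da .$$
The weights in $\bar v_j$ integrate to one. The chain (5) with drifts $\bar v_j$, started from $\rho_{a_0}$, has marginals $\rho_{a_j}$.

By convexity of relative entropy, $\mathrm{KL}(\rho_{a_0}\|N(0,a_0I))\le a_0(M_2+d)$. The chain rule now yields
$$\mathrm{KL}\big(\rho_{a_N}\|\mathcal L(x_N)\big)\le e^{-\ell}(M_2+d)+\varepsilon_{\rm SM}^2+\sum_j\gamma_j\mathbb E|\bar v_j-v_{a_j}|^2(\xi_{a_j}).\tag{10}$$

**Upper bound on the last sum.** Let $\mathcal A=\Delta+\langle\nabla\log\rho_a,\nabla\rangle$. By (2), $\frac d{da}v_a(z_a)=-\frac12(\mathcal Av_a)(z_a)$. By Cauchy–Schwarz and the bounded overlap of the intervals $[a_j,a_j']$, the last sum in (10) is at most
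$$Ch^2\int_{a_0}^{a_{N+3}}\omega^2\,\mathbb E|\mathcal Av|^2\,da .$$

Put $g(a)=\mathbb E\|J_a(\xi_a)\|^2$. Since $-\nabla^2\log\rho_a=I/a-J$, the integrated Bochner formula, applied to each coordinate of $v$, gives
$$\mathbb E|\mathcal Av|^2=\mathbb E\|\nabla J\|^2+g/a-\mathbb E\operatorname{tr}J^3 .$$
By (3), $g'=\mathbb E\|\nabla J\|^2-2\,\mathbb E\operatorname{tr}J^3$. Therefore
$$\mathbb E|\mathcal Av|^2=g'+g/a+\mathbb E\operatorname{tr}J^3 .$$

Integrate by parts and use $\omega/a-2\omega'=3a-1\le2$. For any $a_*\in(a_0,1)$,
$$\int_{a_0}^{a_*}\omega^2\,\mathbb E|\mathcal Av|^2da\le(\omega^2g)(a_*)+\int_{-\ell}^{\lambda(a_*)}\big(2\,\mathbb E\|\omega J\|^2+\mathbb E\|\omega J\|_3^3\big)d\lambda .$$
The left side increases with $a_*$, and $\lambda(a_{N+3})\le\ell+1$. Average over $\lambda(a_*)\in[\ell+1,\ell+2]$ and use $\|M\|^2\le d+\|M\|_3^3$. ∎

The next estimate is the reason that dimension and barrier add. Its right side depends neither on $d$ nor on the time interval.

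**Lemma 9.** *Let $\nu$ be log-concave, let $\pi=f\nu$, and suppose that $D^2:=\int(\log f)^2d\pi<\infty$. Then, for every $a_*\in(a_0,1)$,*
$$\mathbb E\int_{a_0}^{a_*}\|\omega\Gamma(\xi)\|_3^3\,\frac{da}\omega\le C(1+D^2).$$

*Proof.* **The posterior entropy.** Let $H_a=\mathrm{KL}(\pi_{a,\xi_a}\|\nu_{a,\xi_a})$. Since $d\pi_{a,x}/d\nu_{a,x}=f/L_a(x)$,
$$H_a=\mathbb E[\log f(X_0)\mid\mathcal F_a]-\log L_a(\xi_a).\tag{11}$$
By (6), $1/L_a(\xi_a)$ is a positive local martingale, and its initial mean is one. Hence $\sup_a(-\log L_a)$ exceeds $s$ with probability at most $e^{-s}$. Doob's inequality controls the first term in (11). Thus $H^*=\sup_{[a_0,a_*]}H$ satisfies
$$\|H^*\|_{L^2}\le2D+\sqrt2 .\tag{12}$$

The measure $\nu_{a,x}$ is $\tau$-strongly log-concave. The $W_2$ distance bounds both the difference of the means and the difference of the standard deviations in each direction. So (4) and (8) give
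$$\omega|\delta|^2=\tau|m-m^\nu|^2\le2H,\qquad \tau\Sigma^\nu\preceq I,\qquad \tau\Sigma\preceq(1+\sqrt{2H})^2I .\tag{13}$$
Since $\omega\Gamma=\tau(\Sigma-\Sigma^\nu)$, it follows that
$$\|\omega\Gamma\|_{\rm op}\le2+4H,\qquad -aI\preceq\omega J^\nu\preceq(1-a)I .\tag{14}$$

**The entropy controls the remaining variation.** Let $\Theta_a=\int_{a_0}^a\omega\|\Gamma\|^2$. By (6) and (14), the drift of $\omega|\delta|^2$ is
$$\omega\|\Gamma\|^2+(1-2a)|\delta|^2-2\omega\langle\delta,J^\nu\delta\rangle\ \ge\ \omega\|\Gamma\|^2-|\delta|^2 .$$
The stochastic integrals involved are martingales, because $\delta\in L^4$ by (12)–(13) and $\Gamma$ has moments of all orders. By (6) and (11),
$$\mathbb E\Big[\int_a^{a_*}|\delta|^2\,\Big|\,\mathcal F_a\Big]=2H_a-2\,\mathbb E[H_{a_*}\mid\mathcal F_a].$$
Using (13) at time $a_*$, we obtain
$$\mathbb E[\Theta_{a_*}-\Theta_a\mid\mathcal F_a]\le\mathbb E\Big[(\omega|\delta|^2)(a_*)+\int_a^{a_*}|\delta|^2\,\Big|\,\mathcal F_a\Big]\le2H_a .\tag{15}$$

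**Conclusion.** Let $S=\mathbb E\int H\,d\Theta$, which is finite. By (9) and (15), $\mathbb E\Theta_{a_*}^2\le4S$. Hence
$$S\le\|H^*\|_{L^2}\|\Theta_{a_*}\|_{L^2}\le2\|H^*\|_{L^2}\sqrt S,$$
so $S\le4\|H^*\|_{L^2}^2$. By (14), the quantity in the lemma is at most
$$\mathbb E\int(2+4H)\,d\Theta\le4\,\mathbb EH_{a_0}+4S .$$
Now apply (12). ∎

*Proof of Theorem 3.* For $\nu$ as in Lemma 9, (14) gives $\|\omega J\|_3^3\le4d+4\|\omega\Gamma\|_3^3$. Combine Lemmas 8 and 9 and take the infimum over $\nu$. Relative entropy is unchanged by the rescaling $x_N=\sqrt{a_N}\,Y_N$. ∎

To pass to $W_2$, we show that the law of the sampler satisfies a transport inequality.

**Lemma 10.** *Let Assumption 1 hold. Let $Q$ and $Q^\nu$ be the laws of $x_N$ in (5) with the exact drifts of $\pi$ and $\nu$. If $\mathrm{KL}(P\|Q)\le\eta^2$, then*
$$\sqrt\mu\,W_2(P,Q^\nu)\le\sqrt2\,\eta+6\sqrt b,\tag{16}$$
$$\mu\,W_2^2(P,Q)\le C\big(\eta^2+b\min\{1,\eta\}\big).\tag{17}$$

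*Proof.* **Proof of (16).** Let $\mu_a=\mu+(1-\mu)a=(1-a)(\mu+\tau)$. The measure $\nu_{a,x}$ is $(\mu+\tau)$-strongly log-concave, and $\mathrm{KL}(\pi_{a,x}\|\nu_{a,x})\le2b$. By (4) and (8), at every point,
$$|\delta_a|\le\frac{2\sqrt b}{\sqrt{(1-a)\mu_a}},\qquad -\frac I{1-a}\preceq J_a^\nu\preceq\frac{1-\mu}{\mu_a}I .$$
In particular, the map $x\mapsto x+\gamma_jv^\nu_{a_j}(x)$ is Lipschitz with constant $\mu_{a_{j+1}}/\mu_{a_j}$.

We use the stepwise coupling of Djellout et al. (2004). Regard the initialization as a step $j=-1$ from the origin, with $\gamma_{-1}=a_0$ and no drift. Reweight the path law of the chain by $(dP/dQ)(x_N)$. By the chain rule and Talagrand's inequality for Gaussian measures, the reweighted chain can be realized as
$$x_{j+1}=x_j+\gamma_jv_{a_j}(x_j)+\sqrt{\gamma_j}\,Z_j+e_j,\qquad\sum_j\mathbb E|e_j|^2/\gamma_j\le2\eta^2,$$
where each $Z_j$ is standard Gaussian given the past.

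Drive the chain $x^\nu$ for $\nu$ with the same $Z_j$. Since $\mu_{a_N}\le1$,
$$|x_N-x_N^\nu|\le\sum_{j\ge-1}\frac{|e_j|}{\mu_{a_{j+1}}}+\sum_{j\ge0}\frac{\gamma_j\sup|\delta_{a_j}|}{\mu_{a_{j+1}}}.$$
Apply Cauchy–Schwarz to the first sum and $\mu_{a_{j+1}}\le2\mu_{a_j}$ to the second. Then (16) follows from
$$\int_0^1\frac{da}{\mu_a^2}=\frac1\mu,\qquad\int_0^1\frac{da}{\sqrt{1-a}\,\mu_a^{3/2}}=\int_0^\infty\frac{d\tau}{(\mu+\tau)^{3/2}}=\frac2{\sqrt\mu}.$$

**Proof of (17).** If $\eta\ge1/2$, apply (16) to both $P$ and $Q$.

Let $0<\eta<1/2$. Write $\phi=dP/dQ$ and $T=\mathrm{TV}(P,Q)$, so that $T\le\eta$ by Pinsker's inequality. The measure
$$P_0=\frac{1-\eta}{1-T}\min\{\phi,1\}\,Q$$
has mass $1-\eta$ and lies below both $P$ and $Q$. Write $P=P_0+\eta P_+$ and $Q=P_0+\eta P_-$. The probability measures $P_\pm$ have $Q$-densities at most $1+y$, where $y=|\phi-1|/\eta$. Hence
$$\mathrm{KL}(P_\pm\|Q)\le\int_{\phi\le2}(y+y^2)\,dQ+\int_{\phi>2}\frac\phi\eta\log\frac\phi\eta\,dQ .$$

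The function $\phi\log\phi-\phi+1$ has $Q$-integral at most $\eta^2$. It dominates $c(\phi-1)^2$ on $\{\phi\le2\}$ and $c\,\phi(1+\log\phi)$ on $\{\phi>2\}$. So the right side is at most $C+C\eta(1+\log(1/\eta))\le C$. By (16),
$$W_2^2(P,Q)\le\eta\,W_2^2(P_+,P_-)\le C\eta b/\mu .\qquad∎$$

*Proof of Theorem 4.* Let $\widehat Q$ be the law of $x_N$ with the learned scores. Since $a_N\ge1/2$,
$$W_2(\mathcal L(Y_N),\pi)\le W_2(p_{t_N},\pi)+\sqrt2\,W_2(\widehat Q,Q)+\sqrt2\,W_2(Q,\rho_{a_N}).$$

**Upper bound on $W_2(p_{t_N},\pi)$.** Coupling $X_{t_N}$ with $X_0$ bounds its square by $e^{-\ell}(M_2+d)\le h^2$.

**Upper bound on $W_2(\widehat Q,Q)$.** The chain rule gives $\mathrm{KL}(\widehat Q\|Q)\le\varepsilon_{\rm SN}^2/2$. So (17) applies with $\eta=\varepsilon_{\rm SN}$.

**Upper bound on $W_2(Q,\rho_{a_N})$.** Put $\eta=(\sqrt{d\ell}+b)h$. Theorem 3 with exact scores gives $\mathrm{KL}(\rho_{a_N}\|Q)\le C\eta^2$. If $\eta\le1$, then (17) gives $\mu W_2^2(Q,\rho_{a_N})\le Cb\eta$.

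If $\eta>1$, we pass through $Q^\nu$ and $\rho^\nu_{a_N}$. By (16) and (8),
$$\mu W_2^2(Q,Q^\nu)\le36b,\qquad \mu W_2^2(\rho^\nu_{a_N},\rho_{a_N})\le\mu W_2^2(\nu,\pi)\le2b .$$
The second moment of $\nu$ is at most $2M_2+4b/\mu$, so Theorem 3 gives $\mathrm{KL}(\rho^\nu_{a_N}\|Q^\nu)\le C(d\ell h^2+b)$. Applying (16) with $\nu$ as the data distribution yields $\mu W_2^2(\rho^\nu_{a_N},Q^\nu)\le C(d\ell h^2+b)$.

Adding the three upper bounds proves the theorem. ∎

## D Proof of the Lower Bounds

Throughout this appendix the scores are exact, $h$ is small, and $de^{-\ell}\le h^2$.

### D.1 Hidden wells

Set $r=e^{-8}$, $\varrho=r\sqrt k$ and $u_*=1-16r^2$. For a function $G$ on $\mathbb R^k$, write $G_u(x)=\mathbb E\,G(x+\sqrt{1-u}\,Z)$. Let $B$ be a Brownian motion in $\mathbb R^k$.

**Lemma 11.** *For every sufficiently large $k$ there are a set $\mathcal C\subset\mathbb R^k$ and a smooth function $W:\mathbb R^k\to[0,5k]$ with the following properties. Write $G=e^W-1$ and $O_i=\{x:\operatorname{dist}(x,\mathcal C)>i\varrho\}$.*

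*(a) $W=0$ on $O_1$, $|\nabla W|\le C\sqrt k$ and $\|\nabla^2W\|_{\rm op}\le C$.*

*(b) $\mathcal N_k(O_3)\ge1-e^{-k}$, and $\mathbb E|G_u(B_u)-1|\le1/2$ for $u\le1/2$.*

*(c) With probability at least $c$, there is $u\in[1/2,u_*]$ such that $|\nabla\log(1+G_u)(B_u)|\ge\varrho/2$.*

*Proof.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $g=e^{5k\chi(|\cdot|/\varrho)}-1$ and $w=\int g$. The volume $V$ of the ball of radius $\varrho$ satisfies
$$k^{-C}(2\pi er^2)^{k/2}\le V\le(2\pi er^2)^{k/2},\qquad \tfrac12e^{5k}2^{-k}V\le w\le e^{5k}V .$$

Let $\Pi$ be a Poisson process on $\mathbb R^k$ of intensity $1/w$, independent of $B$. Let $\mathcal C$ consist of those points of $\Pi$ that have no other point of $\Pi$ within distance $2\varrho$. Put
$$W=\sum_{z\in\mathcal C}5k\,\chi(|\cdot-z|/\varrho).$$
The supports are disjoint, so (a) holds and $G=\sum_{z\in\mathcal C}g(\cdot-z)$. Let $\overline G\ge G$ be the same sum over all of $\Pi$. We use the Mecke formula
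$$\mathbb E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\frac1w\int\mathbb EF(z,\Pi)\,dz,\qquad F\ge0 .$$

**Property (b).** For $u\le1/2$ we have $\sup g_u\le w\pi^{-k/2}\le e^{-k}$. Hence $\overline G_u(x)$ has mean $1$ and variance $w^{-1}\int g_u^2\le e^{-k}$. Also
$$\mathbb E(\overline G_u-G_u)(x)\le2^kV/w\le e^{-k},\qquad \mathbb E\,\mathcal N_k(O_3^c)\le3^kV/w\le e^{-3k}.$$
By Markov's inequality and the martingale property of $G_u(B_u)$, property (b) holds with $\Pi$-probability tending to one.

**Property (c).** Fix a large constant $A>10$. For $z\in\Pi$, let $\sigma_z$ be the first time that $g_u(B_u-z)$ equals $A$. Necessarily $\sigma_z>1/2$. Let $E_z$ be the event that

- $z\in\mathcal C$, $\sigma_z\le u_*$ and $|B_{\sigma_z}-z|\ge2\varrho$;
- $\sum_{z'\in\Pi\setminus\{z\}}g_u(B_u-z')\le10$ for all $u\le\sigma_z$.

These events are disjoint because $A>10$. By optional stopping,
$$A\,\mathbb P(E_z\mid\Pi)=\mathbb E[g(B_1-z)\mathbf 1_{E_z}\mid\Pi].$$
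By the Mecke formula, $A\,\mathbb P(\bigcup_zE_z)$ is therefore the probability of the corresponding event for an added point $z=B_1-\zeta$. Here $\zeta$ has density $g/w$ and is independent of $(B,\Pi)$.

The added point is retained with probability at least $1-e^{-k}$. Doob's inequality gives $\sup_u\overline G_u(B_u)\le10$ with probability at least $0.9$. Moreover, $|B_1-B_u|^2/k\to1-u$ uniformly in $u$, in probability. So, with probability tending to one,
$$|B_1-B_u|\ge3\varrho\quad\text{for all }u\le u_*,\qquad |B_1-B_{u_*}|\le5\varrho .$$
On this event, since $|\zeta|\le\varrho$, we have $|B_u-z|\ge2\varrho$ for all $u\le u_*$, and
$$g_{u_*}(B_{u_*}-z)\ge w\,(32\pi r^2)^{-k/2}e^{-49k/32}\ge e^k>A .$$
It follows that $\mathbb P(\bigcup_zE_z)\ge0.8/A$ for large $k$.

The vector $\nabla\log g_u(x)$ is an average of $(x'-x)/(1-u)$ over $|x'|\le\varrho$. Its norm is thus at least $\varrho$ when $|x|\ge2\varrho$. The function $1+G-g(\cdot-z)$ has a $C\sqrt k$-Lipschitz logarithm, and Gaussian smoothing preserves this. So on $E_z$, at time $u=\sigma_z$,
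$$|\nabla\log(1+G_u)(B_u)|\ge\frac{A\varrho-11C\sqrt k}{A+11}\ge\frac\varrho2,$$
provided $A$ is large enough.

Hence (c) holds, with $c=0.4/A$, for a set of $\Pi$ of probability at least $0.4/A$. For large $k$, some realization satisfies (b) as well. ∎

### D.2 The sampler underweights the wells

**The targets.** We use $\pi=f\nu$ in the following two cases, where $\mathcal Z$ is the normalizing constant.

- **(I)** $\nu=\mathcal N_k$ and $f=(1+G)/\mathcal Z$.
- **(II)** $\nu=\mathcal N_k\otimes N(0,2I_n)$ and $f(x,y)=(1+G(x)\psi(y))/\mathcal Z$.

In (II), $\psi(y)=\psi^\circ(|y|-\sqrt{2n})$. The function $\psi^\circ$ is fixed and smooth, equals $1$ on $(-\infty,-1]$ and $2$ on $[1,\infty)$, and has positive derivative in between.

Lemma 11(b) gives $1\le\mathcal Z\le4$. In both cases,
$$f\ge1/\mathcal Z,\qquad|\log f|\le Ck,\qquad|\nabla\log f|\le C\sqrt k,\qquad\|\nabla^2\log f\|_{\rm op}\le C .\tag{18}$$
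To check this in (II), write $1+G\psi=e^W(\psi-(\psi-1)e^{-W})$. The last factor lies in $[1,2]$. Its gradient and Hessian are bounded, because $|\nabla W|^2\le CW$ for a nonnegative function with bounded Hessian.

We have $L_a(z)=\mathbb Ef(Mz+\text{Gaussian vector})$, with $M$ diagonal and its entries in $[1,2]$. Averaging preserves Lipschitz bounds and lower Hessian bounds for the logarithm. Also $0\preceq J^\nu\preceq I$. Therefore
$$L\ge1/\mathcal Z,\qquad|\delta|^2\le Ck,\qquad J\succeq-CI .\tag{19}$$
Put $\mathcal I(a)=\mathbb E|\delta_a(\xi_a^\nu)|^2$. By (7), $\int_0^1\mathcal I\le2\log\mathcal Z\le C$.

In case (I) we also use the laws $\pi_s$ of $\sqrt s\,X_0+\sqrt{1-s}\,Z$, for $s\in[s_0,1]$. Choose the universal constant $s_0\in(u_*,1)$ so close to $1$ that the following hold for all $s\in[s_0^2,1]$.

- The bounds (18) hold for $d\pi_s/d\nu$. Only the upper bound on the Hessian requires $s_0$ close to $1$, and it follows from (4) and (8).
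- For $X\sim\mathcal N_k$, we have $\mathbb P(|\sqrt sX+\sqrt{1-s}Z-X|>\varrho)\le e^{-7k}$.

For each of these targets, the second property shows that
$$\text{the target and its law }p_{t_N}\text{ both give }O_2\text{ mass at most }1/\mathcal Z+e^{-k}.\tag{20}$$
In case (II), the sets $O_i$ constrain only the first $k$ coordinates.

**Lemma 12.** *There are universal constants $k_0,c_1,C_1>0$ with the following property. Let $k\ge k_0$ and $h\ge e^{-k/4}$, and let the dimension of the target be at most $d$.*

*(i) If $hk\le c_1$, then for some $s\in[s_0,1]$ the sampler for $\pi_s$ satisfies $\mathbb P(Y_N\in O_3)\ge1/\mathcal Z+chk$.*

*(ii) If $C_1k\le\sqrt n\le c_1/h$, then the sampler for target (II) satisfies $\mathbb P(Y_N\in O_3)\ge1/\mathcal Z+ch\sqrt n$.*

*Proof.* **A change of measure.** Let $\mathsf Q$ be the path law of (5). Let $\mathsf R$ be an equivalent path law with marginals $\rho^\nu_{a_j}$, and put
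$$\Lambda=\log\frac{d\mathsf Q}{d\mathsf R}-\log L_{a_N}(x_N).$$
Since $L\ge1/\mathcal Z$, we have $\mathcal Z\,\mathsf Q(Y_N\in O_3)\ge\mathbb E_{\mathsf R}[e^\Lambda;\,Y_N\in O_3]$. Let $\Phi(x)=\min\{x^2,1\}$, so that $e^x\ge1+x+\Phi(x)/3$. Lemma 11(b) and Cauchy–Schwarz give
$$\mathcal Z\,\mathsf Q(Y_N\in O_3)\ge1+\mathbb E_{\mathsf R}\Lambda+\tfrac13\mathbb E_{\mathsf R}\Phi(\Lambda)-\big(2+\|\Lambda\|_{L^2(\mathsf R)}\big)e^{-k/2}.\tag{21}$$
In (i) the gain comes from the fluctuations of $\Lambda$, and in (ii) from its mean.

**Proof of (i).** Let $\mathsf R$ be the law of Brownian motion on the grid. The ratio $L$ for $\pi_s$ is $L_{sa}(\sqrt s\,x)$, where $L$ now refers to target (I). By Brownian scaling we may therefore work with target (I) on the grid $u_j=sa_j$.

Here $\delta=v$ and $\Gamma=J$, both evaluated along $B$. For $u\in[u_j,u_{j+1})$, put $\underline u=u_j$ and $q_s(u)=u_{j+1}-u$. By (7), $\Lambda=\mathcal M+\mathcal R$, where
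$$\mathcal M=-\int_{u_0}^{u_N}\langle v_u-v_{\underline u},dB_u\rangle,\qquad \mathcal R=\frac12\int_{u_0}^{u_N}\big(|v_u|^2-|v_{\underline u}|^2\big)du-\log L_{u_0}.$$

*Step 1: moment bounds.* Let $\Theta=\int_0^1\|J\|^2du$ and $\mathcal V=\int_{u_0}^{u_N}|v_u-v_{\underline u}|^2du$.

Under the law of the Föllmer process of $\pi$, $v$ is a martingale bounded by $C\sqrt k$, with quadratic variation $\Theta$. The conditional expectation of what remains of $\Theta$ after any time is thus at most $Ck$. For $\mathcal V$ the corresponding bound is $Chk$: use boundedness of $v$ on the current step, and orthogonality of increments on the later steps.

Now apply (9). Wiener measure is at most $\mathcal Z$ times the Föllmer law, so under Wiener measure
$$\mathbb E\Theta^2\le Ck^2,\qquad\mathbb E\mathcal V^2\le C(hk)^2 .\tag{22}$$

By (7), $d|v|^2=\vartheta\,du+2\langle Jv,dB\rangle$, where
$$\vartheta=\|J\|^2-2\langle v,Jv\rangle\le\|J\|^2+Ck .$$
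The martingale part has $L^2$ norm at most $Ck$, by (19) and (22). So does $\int|\vartheta|=2\int\vartheta_+-\int\vartheta$. The integral in $\mathcal R$ equals $\int q_s\,d|v|^2$, with $q_s\le h$. Also $\|\log L_{u_0}\|_{L^2}\le C\sqrt{ka_0}\le Ch$. Hence
$$\|\mathcal R\|_{L^2}\le Chk,\qquad\|\Lambda\|_{L^2}\le C .\tag{23}$$

*Step 2: the fluctuations are large.* Choose $u'\in[1/4,1/2]$ with $\mathcal I(u')\le C$. Start at $u'$, and stop at the first time that $|v|\ge\varrho/2$, or at $u_*$ if that comes first. Lemma 11(c), Itô's formula and $J\succeq-CI$ give
$$ck\le\mathcal I(u')+\int_{u'}^{u_*}\mathbb E\|J\|^2du+C\int_0^1\mathcal I .$$
Thus $\int_{1/4}^{u_*}\mathbb E\|J\|^2du\ge ck$ for large $k$.

Next, $v_u-v_{\underline u}=\int_{\underline u}^uJ\,dB-\int_{\underline u}^uJv$. By (19) and (22),
$$\mathbb E\mathcal V\ge\frac12\int_{u_0}^{u_N} q_s(u)\,\mathbb E\|J_u\|^2du-Ch^2k^2 .$$
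Let $s$ be uniform on $[s_0,1]$, and write $\mathrm{av}$ for the average over $s$. We have $q_s(u)=s\,q_1(u/s)$. For $u\in[1/4,u_*]$, the point $u/s$ ranges over an interval of length at least $c$ inside $[1/4,u_*/s_0]$. All steps in that region have length between $ch$ and $h$. Hence $\mathrm{av}\,q_s(u)\ge ch$, and
$$\mathrm{av}\,\mathbb E\mathcal V\ge chk-C(hk)^2 .$$

Finally, $\Phi(\Lambda)\ge\frac12\Phi(\mathcal M)-\mathcal R^2$ and $\Phi(\mathcal M)\ge\mathcal M^2-\mathcal M^4$. The Burkholder–Davis–Gundy inequality, (22) and (23) now yield
$$\mathrm{av}\,\mathbb E\Phi(\Lambda)\ge chk-C(hk)^2 .\tag{24}$$

*Step 3: the mean does not cancel the gain.* Put
$$\overline{\mathcal I}(a)=\mathrm{av}\,[s\,\mathcal I(sa)]=\frac1{(1-s_0)a^2}\int_{s_0a}^au\,\mathcal I(u)\,du .$$
Then $a|\overline{\mathcal I}'(a)|\le C\big(\overline{\mathcal I}(a)+\mathcal I(a)+\mathcal I(s_0a)\big)$. Since $\mathbb E\log L_{u_0}\le0$ and $\gamma_j\le Cha_j$,
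$$\mathrm{av}\,\mathbb E\Lambda\ge\frac12\Big(\int_{a_0}^{a_N}\overline{\mathcal I}-\sum_j\gamma_j\overline{\mathcal I}(a_j)\Big)\ge-Ch\int_0^1a|\overline{\mathcal I}'|\,da\ge-Ch .\tag{25}$$

Average (21) over $s$ and insert (23)–(25). The right side is at least
$$1+chk-C(hk)^2-Ch-Ce^{-k/2}.$$
This proves (i) for $k_0$ large and $c_1$ small.

**Proof of (ii).** Here $v^\nu_a(x,y)=(0,y/(1+a))$, and the $y$-coordinates of $\xi^\nu_a$ have variance $a(1+a)$. Define $\kappa_j>0$ by
$$\Big(\frac{1+a_{j+1}}{1+a_j}+\gamma_j\kappa_j\Big)^2=\Big(\frac{1+a_{j+1}}{1+a_j}\Big)^2+\frac{\gamma_j^2}{a_j(1+a_j)^2}.$$
Then $\kappa_j\asymp\gamma_j/a_j\asymp h(1-a_j)$.

Let $\mathsf R$ be the law of (5) with drifts $v^\nu_{a_j}+(0,\kappa_jy)$, started from $\rho^\nu_{a_0}$. The right side of the last display equals $(a_{j+1}^2+a_j)/(a_j(1+a_j))$. The recursion for the variance then shows that $\mathsf R$ has marginals $\rho^\nu_{a_j}$.

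The relative entropy of the initial laws is at most $na_0^2\le nh^2$. The drifts of $\mathsf Q$ and $\mathsf R$ differ by $\delta-(0,\kappa_jy)$. From (18), (19) and $nh^2\le1$ we get $\|\Lambda\|_{L^2(\mathsf R)}\le Ck$. By the chain rule and (7),
$$\mathbb E_{\mathsf R}\Lambda\ge\frac12\Big(\int_{a_0}^{a_N}\mathcal I-\sum_j\gamma_j\mathcal I(a_j)\Big)+\sum_j\gamma_j\kappa_j\,\mathbb E\langle\delta_{a_j},(0,y)\rangle-Cnh^2 .\tag{26}$$

*The first term.* By (7) and (19), $\mathcal I'\le\mathbb E\|\Gamma(\xi^\nu)\|^2+Ck$. By (6) and (19),
$$\int\mathbb E\|\Gamma(\xi^\nu)\|^2da\le\mathcal Z\int\mathbb E\|\Gamma(\xi)\|^2da\le Ck .$$
Since $0\le\mathcal I\le Ck$, the total variation of $\mathcal I$ is at most $Ck$. The first term in (26) is therefore at least $-Chk$.

*The second term.* Let $(y_a)$ be the last $n$ coordinates of $\xi^\nu$, and put $\Psi_a(y)=\mathbb E[\psi(y_1)\mid y_a=y]$. Then $L_a=(1+G_a\Psi_a)/\mathcal Z$. The function $\Psi_a$ takes values in $[1,2]$ and is radially nondecreasing by Anderson's inequality. Hence
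$$\langle\delta_a,(0,y)\rangle=\frac{G_a(x)\,\langle\nabla\Psi_a(y),y\rangle}{1+G_a(x)\Psi_a(y)}\ge\frac{\min\{G_a(x),1\}}3\,\langle\nabla\Psi_a(y),y\rangle\ge0 .$$
We have $\mathbb E[y_1\mid y_a]=2y_a/(1+a)$ and $\mathbb E[y_a\mid y_1]=ay_1$. It follows that
$$\mathbb E\langle\nabla\Psi_a(y_a),y_a\rangle=\frac{2a}{1+a}\,\mathbb E\langle\nabla\psi(y_1),y_1\rangle\ge ca\sqrt n,$$
where the last step uses the central limit theorem for $|y_1|-\sqrt{2n}$.

Keep only the steps with $a_j\in[1/4,1/2]$, and use Lemma 11(b) and the independence of $x$ and $y$. The second term in (26) is then at least $ch\sqrt n$.

The right side of (21) is thus at least $1+ch\sqrt n-Chk-Cnh^2-Cke^{-k/2}$. This proves (ii) for $C_1$ large and $c_1$ small. ∎

### D.3 Proof of Theorem 5

Let $\theta=hk$ in case (i) of Lemma 12, and $\theta=h\sqrt n$ in case (ii). We have $O_3\subset O_2$, and $O_3$ is at distance at least $\varrho$ from $O_2^c$. Comparing Lemma 12 with (20) gives
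$$\mathrm{TV}(\mathcal L(Y_N),p_{t_N})\ge c\theta,\qquad W_2^2(\mathcal L(Y_N),\pi)\ge ck\theta .\tag{27}$$

For a product target the sampler factorizes, $W_2^2$ is additive, and total variation is at least that of any factor. In particular, we may pad a target with standard Gaussian coordinates.

Let $k=\lfloor b/C_2\rfloor$ with $C_2$ a large constant. For suitable constants in the theorem, $k_0\le k\le d/2$ and $h\ge e^{-k/4}$.

**The case $hk\le c_1$.** Put $n=\lfloor\min\{d/2,(c_1/h)^2\}\rfloor$. Use Lemma 12(ii) if $\sqrt n\ge C_1k$, and Lemma 12(i) otherwise. In either case,
$$\theta\ge ch(\sqrt n+k)\ge c\min\{1,(\sqrt d+b)h\}.$$

**The case $hk>c_1$.** Put $k'=\lfloor c_1/h\rfloor$. For small $h$, Lemma 12(i) applies in dimension $k'$ with $\theta\ge c$. Take the product of $\lfloor k/k'\rfloor$ copies of that target. By (27), it has $\mathrm{TV}\ge c$ and $W_2^2\ge ck$.

**Membership in the class.** All these targets satisfy the last three bounds in (18), relative to a centred Gaussian measure with covariance at most $2I$. For $C_2$ large they satisfy Assumption 1 with $\mu=1/2$ and barrier $b$. By (8), $M_2\le4d+8b\le12d$. Their potentials are $C$-semiconvex, and
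$$\langle\nabla U(x)-\nabla U(x'),x-x'\rangle\ge\tfrac12|x-x'|^2-C\sqrt k\,|x-x'| .$$
So Assumption 2 holds with $\mu=1/4$ and $R^2\le Ck\le b$.

**The term $dh^2$.** Take $\pi=N(0,2I_d)$, and let $V_j$ be the variance of a coordinate of $x_j$. At step $j$, the quantity $V_j/(1+a_j)^2$ increases by $\gamma_j/(1+a_{j+1})^2$. Its exact counterpart $a_j/(1+a_j)$ starts higher and increases by $\gamma_j/((1+a_j)(1+a_{j+1}))$. The total deficit is at least $\sum_j\gamma_j^2/8\ge ch$. The coordinates of $Y_N$ are thus independent centred Gaussians of variance at most $2-ch$, and $W_2^2\ge cdh^2$.

Taking the larger of the two Wasserstein lower bounds completes the proof. ∎
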